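# Competing with the fewest cuts: a deterministic algorithm for convex multistage stochastic programmes with few state variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baucke, Downward and Zakeri gave a deterministic form of stochastic dual dynamic programming whose bound gap tends to zero. Later work has bounded the iteration count of such methods in the worst case. We instead compare the work done on each problem with $K(\epsilon)$, the fewest affine cuts that can bring the lower bound for that problem within $\epsilon$ of the optimal value.

We keep their setting of convex Lipschitz value functions, compact state sets and finitely many scenarios, and change only the trial points. For fixed state dimension $d$, the new deterministic algorithm certifies a gap of $\epsilon$ after solving $\chi K(\epsilon)$ stage problems, up to a factor polynomial in the horizon and in $\log(1/\epsilon)$. The shape factor $\chi$ is $1$ for a scalar state. It is bounded for $L^\natural$-convex value functions, and for well-conditioned smooth ones on boxes. In general $\chi=O(\epsilon^{-(d-1)/2})$, and no choice of trial points improves this exponent. On one family of problems the algorithm needs polylogarithmically many solves, while the original rule and random sampling need a power of $1/\epsilon$.

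*Keywords:* dynamic programming, decomposition, multistage, SDDP, instance-wise complexity

## 1. Introduction

Stochastic dual dynamic programming (SDDP) [18] approximates the value functions of a convex multistage problem from below by affine cuts. The cuts are generated at trial points along randomly sampled paths, and convergence holds almost surely [11]. Baucke, Downward and Zakeri [6] added upper-bound functions and directed each path to the child with the largest weighted bound gap. Their main result [6, Theorem 3.2] says that the gap tends to zero, without a rate.

Rates have since been found for related deterministic rules [10, 12, 20]. Consider $T$ independent stages, state sets of dimension $d$ and diameter $D$, and Lipschitz constant $\alpha$. Zhang and Sun [20] show that $T(1+2\alpha DT/\epsilon)^d$ iterations suffice, and they give worst-case lower bounds. Leclère [13] obtains bounds polynomial in $T$ for random sampling. Dimension-free bounds are known for deterministic problems [5] and, at a cost exponential in $T$, for strongly convex stochastic ones [4].

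These results describe the hardest problem in a class. A particular problem may need far fewer cuts, because its value functions are simple or because few states matter. Let $K(\epsilon)$ be the least number of cuts that bring its lower bound within $\epsilon$ of the optimal value, when the cuts are placed with full knowledge of the solution. Under the assumptions of [6], we give a deterministic algorithm that brings *both* bounds within $\epsilon$ of each other after

$$O_d\big((T\Lambda)^{2d+2}\,\chi\,K(\epsilon)\big)\ \text{ updates},\qquad \Lambda=\log_2\big(2T(1+\alpha D/\epsilon)\big).\tag{1.1}$$

An update is the pair of stage problems that [6] solves at one vertex. The algorithm is given neither $\epsilon$ nor $K(\epsilon)$. The factor $\chi$ depends on the shape of the value functions. It is $1$ when $d=1$, and it is independent of $\epsilon$ for two broad classes in every dimension. In these cases, for fixed $d$, no choice of trial points beats the algorithm on any problem by more than a factor polynomial in $T$ and $\Lambda$.

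Instance-wise guarantees are known for Lipschitz optimisation with certificates [3], where an evaluation gives information about a ball around the trial point. An affine cut can settle a region of any size and shape, which makes $K(\epsilon)$ a more demanding benchmark. We show that $\chi$ cannot be removed from (1.1) when $d\ge2$. For $d=3$ it cannot be removed even if the benchmark must also close the upper bound. For arbitrary convex data, our theorem also bounds the work by the size of the best simplicial cover of the value functions. For two stages and box state sets, this bound is optimal up to logarithms in a neighbourhood of every value function.

Several ingredients come from elsewhere. Weighting successors by probability times gap is the sampling rule of bounded real-time dynamic programming [15]. Replacing a random walk by the movement of chips is Engel's probabilistic abacus [9]. Our rounding step uses a functional form of Macbeath regions [14], whose role in convex approximation is developed in [1, 19], and it treats coordinates in the manner of Babai [2]. Dong et al. [8] use inner and outer approximations to minimise decomposable convex functions with nearly linearly many oracle calls, but that count would grow with the whole scenario tree. To our knowledge, the comparison with $K(\epsilon)$ is new.

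Section 2 develops the geometry for a single convex function. Section 3 gives the multistage algorithm and the main theorem. Section 4 analyses test problems that separate the algorithm from earlier rules and show the limits of improvement.

## 2. Algorithm preliminaries

Distances, diameters and Lipschitz constants refer to the maximum norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Constants in $O_d(\cdot)$ and $\Omega_d(\cdot)$ depend only on $d$. In this section $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most $D$, and $V:\mathcal X\to\mathbb R$ is convex and $\alpha$-Lipschitz.

### 2.1. Covering a convex function with flat pieces

A *simplex* is the convex hull of $d+1$ points of $\mathcal X$, which need not be affinely independent. It is *$g$-flat* if $|V-\ell|\le g$ on it for some affine $\ell$.

**Definition 2.1.** For $A\subseteq\mathcal X$ and $g>0$, let $N(A,g)$ be the least number of $d^2g$-flat simplices such that every point of $A$ is within $g/\alpha$ of one of them. A *$g$-cap* is a set $\{x\in\mathcal X: V(x)\le\ell(x)+g\}$, where $\ell$ is affine and $\ell\le V$ on $\mathcal X$. The *shape factor* of $V$ at accuracy $\epsilon$ is

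$$\chi=\max\{N(A,g): g\ge\epsilon,\ A\text{ is a }g\text{-cap}\}.$$

Points are simplices, so $N(A,g)$ is finite. It is non-increasing in $g$. The factor $d^2$ is a convenience for part (b) below.

Extend $V$ by $+\infty$ outside $\mathcal X$. It is *$L^\natural$-convex* if $(x_0,x)\mapsto V(x-x_0\mathbf 1)$ is submodular on $\mathbb R^{d+1}$. Such functions may have arbitrarily many kinks. They arise, for example, in lost-sales inventory models [21].

**Lemma 2.1.**

(a) *If $d=1$ then $\chi=1$. In general $\chi=O_d\big((1+\alpha D/\epsilon)^{(d-1)/2}\big)$.*

(b) *If $V$ is $L^\natural$-convex then $\chi=O_d(1)$.*

(c) *If $\mathcal X$ is a box and, in the Euclidean norm, $V$ is $\mu_1$-strongly convex with a $\mu_2$-Lipschitz gradient, then $\chi=O_d\big((\mu_2/\mu_1)^{d/2}\big)$.*

*Proof.* Let $A$ be a non-empty $g$-cap defined by $\ell$. It is convex, and every simplex inside it is $g$-flat.

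(a) If $d=1$ then $A$ is a simplex. For $d\ge2$ we adapt the construction of [7]. Put $r=g/\alpha$. If $r\ge D$ one point suffices, so assume $r<D$, and place the origin in $A$. Let $\Pi$ be the Euclidean projection onto the closed Euclidean $r$-neighbourhood of $A$, which lies in the ball of radius $R=(\sqrt d+1)D$.

Triangulate the boundary of $Q=[-2R,2R]^d$ into $O_d((D/r)^{(d-1)/2})$ cells of Euclidean diameter less than $\sqrt{rR}$. Let $\phi$ agree with $\Pi$ at the vertices, be affine on each cell, and be positively homogeneous on $Q$.

Take $w\in\partial Q$ and put $u=w-\Pi w$, so that $|u|\ge R$. A vertex $v$ of a cell containing $w$ satisfies $\langle v-\Pi v,\Pi w-\Pi v\rangle\le0$. Both $\Pi$ and $\mathrm{id}-\Pi$ are non-expansive, so

$$\langle u,\Pi w-\Pi v\rangle\le|w-v|^2<r|u|.$$

For $x\in A$ we also have $\langle u,\Pi w-x\rangle\ge r|u|$. Hence $\langle u,\phi(w)-x\rangle>0$ and $\langle u,w-x\rangle>0$. The linear homotopy on $\partial Q$ between $\phi$ and the identity therefore avoids $x$, and Brouwer degree gives $x\in\phi(Q)$.

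The set $\phi(Q)$ is a union, over the cells, of convex hulls of $d+1$ points. Moving each of these points by at most $r$ into $A$ gives the required simplices.

(b) The function $F(x_0,x)=(V-\ell)(x-x_0\mathbf 1)$ is non-negative, submodular and constant along $(1,\dots,1)$. For $0\le i,j\le d$ let $c_{ij}=\max\{w_i-w_j:F(w)\le g\}$. With the convention $x_0=0$, the polytope $P=\{x:x_i-x_j\le c_{ij}\ \forall i,j\}$ contains $A$.

Given $x\in P$ and $i\ne j$, choose $w^{ij}$ attaining $c_{ij}$, shifted so that $w^{ij}_i=x_i$. Then $w^{ij}_j\le x_j$, and so $(0,x)=\bigvee_i\bigwedge_{j\ne i}w^{ij}$. Since $F$ is non-negative and submodular, its value at a meet or join is at most the sum of its values at the arguments. Thus $0\le V-\ell\le d(d+1)g\le2d^2g$ on $P$, and in particular $P\subseteq\mathcal X$. So $P$ is a union of $O_d(1)$ simplices that are $d^2g$-flat.

(c) For $x,y\in A$ we have $0\le(V-\ell)(\frac{x+y}2)\le g-\mu_1|x-y|^2/8$. So $A$ is covered by $O_d((\mu_2/\mu_1)^{d/2})$ sub-boxes of $\mathcal X$ of Euclidean diameter at most $\sqrt{2g/\mu_2}$. On each of these $V$ is within $g$ of a tangent plane, and each is a union of $d!$ simplices. □

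### 2.2. Rounding a trial point

We next spread a trial point over nearby points of a grid, preserving its mean. The grid is as coarse as the current lower-bound function permits. Fix a map $\pi$ that sends each point of $\mathbb R^d$ to a nearest point of $\mathcal X$.

Let $L$ be convex and $\alpha$-Lipschitz on $\mathbb R^d$, let $y\in\mathcal X$, and let $\delta>0$. Put

$$F=L+\alpha\operatorname{dist}(\cdot,\mathcal X),\qquad \Delta(y,z)=F(y+z)+F(y-z)-2F(y),\qquad S=\{z:\Delta(y,z)\le\delta\}.$$

The function $\Delta$ is $8\alpha$-Lipschitz in $y$. In $z$ it is $4\alpha$-Lipschitz, convex, even and zero at the origin. Second differences of $L$ are non-negative, so

$$\operatorname{dist}(y+z,\mathcal X)\le\delta/\alpha\qquad\forall z\in S.\tag{2.1}$$

Hence $S$ is compact, convex and symmetric, and the widths

$$s_i=\max\{z_i:z\in S,\ z_{i+1}=\dots=z_d=0\}\quad\text{satisfy}\quad\frac{\delta}{4\alpha}\le s_i\le D+\frac\delta\alpha.\tag{2.2}$$

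**Definition 2.2.** Let $b^i$ attain $s_i$, and let $h_i$ be the largest integer power of $2$ not exceeding $s_i/d$. Place unit weight at $y$. For $i=d,\dots,1$ in turn, replace each weighted point $v$ by the two points of $v+\mathbb Rb^i$ whose $i$th coordinates are $h_i\lfloor v_i/h_i\rfloor$ and $h_i\lceil v_i/h_i\rceil$. Share the weight so that the mean remains $v$. The *rounding* of $(L,y,\delta)$ consists of the points $x_v=\pi(v)$ with their weights $w_v$, where $v$ ranges over the at most $2^d$ final points.

Step $i$ moves a point by $tb^i$ with $|t|\le1/d$, and leaves the coordinates beyond $i$ unchanged. So the final points $v$ have mean $y$, and they lie both in $y+S$ and in the lattice $\prod_ih_i\mathbb Z$.

**Lemma 2.2.** *For every convex $\alpha$-Lipschitz function $H$ on $\mathcal X$,*

$$\sum_vw_vL(x_v)\le L(y)+\delta,\qquad\sum_vw_vH(x_v)\ge H(y)-\delta.$$

*Proof.* Let $\beta$ be a subgradient of $F$ at $y$. For $z\in S$ we have $F(y+z)-F(y)-\langle\beta,z\rangle\le\Delta(y,z)\le\delta$. Averaging, and using $L(x_v)\le F(v)$ and $F(y)=L(y)$, gives the first inequality. By (2.1) the mean of the $x_v$ is within $\delta/\alpha$ of $y$. Jensen's inequality gives the second. □

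The next lemma is the reason for rounding. Near a flat simplex, however large or thin it is, rounding produces only a few distinct points, even while $L$ changes.

**Lemma 2.3.** *Let $\sigma$ be a $g$-flat simplex and let $\kappa\ge1$. Consider roundings of $(L_k,y_k,\delta_k)$, $k=1,2,\dots$, where $L_1\le L_2\le\cdots$ on $\mathbb R^d$, $L_k\le V$ on $\mathcal X$, and*

$$\operatorname{dist}(y_k,\sigma)\le g/\alpha,\qquad V(y_k)-L_k(y_k)\le g,\qquad g/\kappa\le\delta_k\le g.$$

*Together they produce $O_d\big(\kappa^d\log^{2d}(2\kappa(1+\alpha D/g))\big)$ distinct points.*

*Proof.* Put $\eta=\min\{1,g/(\alpha D)\}$. Write a point of $\sigma$ nearest to $y_k$ as a convex combination of the $d+1$ vertices, and replace each coefficient $c$ by $(1-\eta)c+\eta/(d+1)$. This gives $p_k\in\sigma$ with $\|p_k-y_k\|\le2g/\alpha$ and with all coefficients at least $\eta/(d+1)$.

Put two indices in the same class if they have the same lattice and the same value of $\lfloor\log_2c\rfloor$ for each coefficient. Some coefficient is at least $1/(d+1)$. With (2.2), this shows that there are $O_d(\log^{2d}(2\kappa(1+\alpha D/g)))$ classes. It remains to show that each class produces $O_d(\kappa^d)$ points.

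Let $|V-\ell|\le g$ on $\sigma$ with $\ell$ affine. The function $\tilde F_k=F_k-\ell$ has the same second differences as $F_k$. Since $(V-L_k)(p_k)\le5g$,

$$\tilde F_k\le g\ \text{ on }\sigma,\qquad\tilde F_k(p_k)\ge-6g.\tag{2.3}$$

Let $k$ be the first index of a class and let $j$ be any index in it. Corresponding coefficients of $p_k$ and $p_j$ are within a factor of $2$, so $q=2p_k-p_j$ lies in $\sigma$. By (2.3), $\Delta_k(p_k,p_j-p_k)\le14g$. The Lipschitz bounds on $\Delta_k$ then give

$$\Delta_k(y_k,y_j-y_k)\le46g.$$

Now let $z\in S_j$. Then $\Delta_j(p_j,z)\le17g$, so $\tilde F_j(p_j+z)+\tilde F_j(p_j-z)\le19g$. The point $p_k\pm z/2$ is the midpoint of $q$ and $p_j\pm z$. From $\tilde F_k\le\tilde F_j$, convexity and (2.3), we get $\Delta_k(p_k,z/2)\le g+\frac{19}2g+12g$. Hence

$$\Delta_k(y_k,z/2)\le39g.$$

For $c\ge1$, convexity shows that $\Delta_k(y_k,z')\le cg$ implies $z'\in c\kappa S_k$. The last two displays therefore give

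$$y_j+S_j\subseteq y_k+124\kappa S_k.$$

Take two points of the right-hand set that agree in the coordinates beyond $i$. Their $i$th coordinates differ by at most $248\kappa s_i\le496\kappa dh_i$, where $s_i$ and $h_i$ belong to index $k$. Choosing coordinates in the order $d,\dots,1$, we find at most $(1+496\kappa d)^d$ points of the class's lattice in this set. □

## 3. Multistage setting

### 3.1. The problem and its benchmark

We work on a finite directed acyclic multigraph with vertices $\mathcal N$, leaves $\mathcal L$, and a root $0$ from which every vertex can be reached. The scenario trees of [6] are a special case. Merging vertices that share a value function represents the sharing of bounds under stagewise independent or Markov noise. Let $t(n)$ be the length of the longest path from the root to $n$, and let $T=\max_nt(n)\ge1$.

An arc $a\in R(n)$ leaves $n$, enters $m(a)$, and has conditional probability $p_a>0$ and affine dynamics $f_a$. For a family of functions $W=(W_m)$ and $x\in\mathcal X_n$, define

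$$\begin{aligned}\mathcal B_nW(x)=\min_{u,y}\quad&C_n(x,u)+\sum_{a\in R(n)}p_aW_{m(a)}(y_a)\\ \text{s.t.}\quad&y_a=f_a(x,u)\in\mathcal X_{m(a)}\quad\forall a\in R(n),\\&u\in\mathcal U_n(x).\end{aligned}\tag{3.1}$$

The value functions $V_n$ are given at the leaves and satisfy $V_n=\mathcal B_nV$ elsewhere. We take $\mathcal X_0=\{x_0\}$. Appendix A lists the standing conditions.

We use the bounding functions of [6]. At a leaf both equal $V_n$. Elsewhere they start at $\mp\infty$ and are changed by updates. An *update* at $(n,x)$ computes $\underline\theta=\mathcal B_n\underline V(x)$ with a subgradient $\beta$, and $\bar\theta=\mathcal B_n\bar V(x)$. If $j$ indexes the updates made so far at $n$, then

$$\underline V_n(x)=\max_j\{\underline\theta^j+\langle\beta^j,x-x^j\rangle\},\qquad\bar V_n(x)=\max_{\mu,\ \|\lambda\|_1\le\alpha}\{\mu+\langle\lambda,x\rangle:\ \mu+\langle\lambda,x^j\rangle\le\bar\theta^j\ \ \forall j\}.$$

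Once finite, these functions are convex and $\alpha$-Lipschitz. They satisfy $\underline V_n\le V_n\le\bar V_n$ on $\mathcal X_n$, and updates only tighten them [6, Section 2.1].

Write $G_n=\bar V_n-\underline V_n$ for the current gap. Let $(u,y)$ solve the lower problem in an update at $(n,x)$. It is feasible for the upper problem, so after the update

$$G_n(x)\le\sum_{a\in R(n)}p_aG_{m(a)}(y_a).\tag{3.2}$$

Let $N_n$ denote the covering number of Definition 2.1 for $V_n$. From now on $\chi$ is the largest shape factor at a non-leaf vertex.

**Definition 3.1.** A family $W$ of convex $\alpha$-Lipschitz functions on the sets $\mathcal X_n$ is an *$\epsilon$-subsolution* if $W_n=V_n$ at the leaves, $W_n\le\mathcal B_nW$ elsewhere, and $W_0(x_0)\ge V_0(x_0)-\epsilon$. Let $K(\epsilon)$ be the least total number of affine pieces at the non-leaf vertices of an $\epsilon$-subsolution. Further, let

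$$M(\epsilon)=\min_W\sum_{n\notin\mathcal L}M_n(W),\qquad M_n(W)=\max_{g\ge\epsilon}N_n\big(\{V_n-W_n\le g\},g\big),$$

where the minimum is over all $\epsilon$-subsolutions.

Backward induction shows that $W\le V$. The number $M(\epsilon)$ counts fine pieces only where $W$ is close to $V$.

**Lemma 3.1.** *Any sequence of updates that brings $\underline V_0(x_0)$ within $\epsilon$ of $V_0(x_0)$ has length at least $K(\epsilon)$. Moreover,*

$$|\mathcal N\setminus\mathcal L|\le M(\epsilon)\le\min\Big\{\chi K(\epsilon),\ \sum_{n\notin\mathcal L}N_n(\mathcal X_n,\epsilon)\Big\}.$$

*Proof.* A cut lies below $\mathcal B_n\underline V$ when it is made, and it stays there because $\underline V$ increases. So the final $\underline V$ is an $\epsilon$-subsolution with at most one piece per update.

Taking $g$ large shows that $M_n(W)\ge1$. If $W_n$ is a maximum of $k$ affine functions, then $\{V_n-W_n\le g\}$ is a union of $k$ sets that are $g$-caps, so $M_n(W)\le\chi k$. The last bound follows by taking $W=V$. □

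### 3.2. The algorithm

The algorithm moves credit through the graph, and makes an update wherever a whole unit has collected. Put $\rho=1+1/T$. The *level* of a positive number is the largest integer power of $\rho$ not exceeding it. An *account* is a triple $(n,x,\gamma)$ with a balance, initially zero. A payment to $(n,x)$ goes to the account in which $\gamma$ is the level of the current gap $G_n(x)$.

To initialise, update every non-leaf vertex once at an arbitrary state, children before parents. Then perform iterations for as long as $G_0(x_0)>0$. An iteration pays one unit to $(0,x_0)$ and repeats the following steps until every balance is below $1$. Ties are broken by any fixed rule.

1. Among the accounts with balance at least $1$, choose $(n,x,\gamma)$ with the largest $t(n)$. Withdraw one unit and update at $(n,x)$. Let $(y_a)$ be the successor states in the lower problem.
2. If now $G_n(x)<\gamma$, discard the unit and skip step 3.
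3. Split the unit among the arcs in proportion to $p_aG_{m(a)}(y_a)$. For each arc with a positive share, put $m=m(a)$ and round $(\underline V_m,y_a,\delta)$ in $\mathcal X_m$, where $\delta=G_m(y_a)/(2T+2)$. Pay the share to the points $(m,x_v)$ in proportion to $w_vG_m(x_v)$.

The first split is well defined by (3.2), and it sends nothing to a leaf. The second is well defined because Lemma 2.2 gives

$$\sum_vw_vG_m(x_v)\ge G_m(y_a)-2\delta=G_m(y_a)/\rho\ge2\delta>0.\tag{3.3}$$

**Lemma 3.2.** *The first $k$ iterations make at most $kT$ updates. Each account discards at most one unit. After initialisation, all gaps are at most $2\alpha DT$.*

*Proof.* Weight each balance by $T-t(n)$ and sum. This non-negative quantity rises by $T$ with each payment to the root, and falls by at least $1$ with each execution of steps 1–3. This proves the first claim.

By the choice in step 1, a unit is distributed only among accounts whose balances are below $1$. Hence all balances stay below $2$. After a discard, the balance is below $1$ and $G_n(x)<\gamma$ from then on, so the account is never paid or chosen again.

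The last claim follows by backward induction from (3.2), since $G_n$ is $2\alpha$-Lipschitz. □

**Theorem 3.1.** *Assume the conditions of Appendix A. For every $\epsilon>0$, the algorithm reaches $\bar V_0(x_0)-\underline V_0(x_0)\le\epsilon$ within*

$$O_d\big((T\Lambda)^{2d+2}M(\epsilon)\big)$$

*updates, where $\Lambda=\log_2(2T(1+\alpha D/\epsilon))$. In particular, (1.1) holds.*

*Proof.* Let $W$ attain $M(\epsilon)$, and put $\Phi_n=V_n-W_n+\epsilon\ge\epsilon$. Suppose that each of the first $k$ iterations starts with $G_0(x_0)>\epsilon$. We show that a fixed fraction of the credit stays where $\Phi$ is at most $O(T)$ times the gap, and that there are few accounts there to hold it.

*A quantity that does not increase on average.* For an account $A=(n,x,\gamma)$ with $t=t(n)$, define

$$Y(A)=\rho^{-2t}\,\frac{\Phi_n(x)}\gamma+3(T-t).$$

Consider an execution of step 3 for $A$. For each arc with a positive share $q_a$, define

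$$Y_a=\rho^{-2t}\,\frac{\Phi_{m(a)}(y_a)}{G_{m(a)}(y_a)}+3(T-t)-1.$$

Let $\Gamma=\sum_ap_aG_{m(a)}(y_a)$, so that $\Gamma\ge\gamma$ by (3.2). Since $(u,y)$ solves the lower problem and $W$ is a subsolution,

$$C_n(x,u)+\sum_ap_aV_{m(a)}(y_a)\le\underline\theta+\Gamma\le V_n(x)+\Gamma,\qquad C_n(x,u)+\sum_ap_aW_{m(a)}(y_a)\ge W_n(x).$$

Subtracting gives $\sum_ap_a\Phi_{m(a)}(y_a)\le\Phi_n(x)+\Gamma$. Divide by $\Gamma$ and drop the non-negative terms of the arcs with no share. This gives

$$\sum_aq_aY_a\le Y(A).\tag{3.4}$$

Next fix an arc with a positive share, and write $m=m(a)$, $y=y_a$ and $\Gamma'=\sum_vw_vG_m(x_v)$. Using $V_m\le\underline V_m+G_m$, then Lemma 2.2 with $H=W_m$, and then (3.3), we have

$$\sum_vw_v\Phi_m(x_v)\le\underline V_m(y)+\Gamma'-W_m(y)+2\delta+\epsilon\le\Phi_m(y)+2\Gamma'.$$

The fraction $q'_v=w_vG_m(x_v)/\Gamma'$ of the share goes to an account $A_v$ whose level $\gamma_v$ is at least $G_m(x_v)/\rho$. Summing over the positive fractions and using (3.3) again,

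$$\sum_vq'_v\frac{\Phi_m(x_v)}{\gamma_v}\le\rho\,\frac{\Phi_m(y)+2\Gamma'}{\Gamma'}\le\rho^2\frac{\Phi_m(y)}{G_m(y)}+2\rho.$$

Since $t(m)\ge t+1$, it follows that

$$\sum_vq'_vY(A_v)\le Y_a.\tag{3.5}$$

*Following the credit.* Call the rounding on arc $a$ *useful* if $Y_a<14T$. Let $P_m$ be the set of points produced at $m$ by useful roundings in the first $k$ iterations, and let $P_0=\{x_0\}$. Put $\varphi(Y)=\max\{0,1-Y/(14T)\}$, which is convex and non-increasing. Give the account $A=(n,x,\gamma)$ the weight $\psi(A)=\varphi(Y(A))$ if $x\in P_n$, and $\psi(A)=0$ otherwise. These weights lie in $[0,1]$.

Every rounding satisfies $\sum_vq'_v\psi(A_v)\ge\varphi(Y_a)$. For a useful rounding this follows from (3.5) and Jensen's inequality. For any other, the right-hand side is zero. By (3.4), we also have $\sum_aq_a\varphi(Y_a)\ge\psi(A)$. Hence the sum

$$\sum_A\psi(A)\,\big(\text{balance of }A+\text{credit discarded at }A\big)$$

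is not decreased by an execution of steps 1–3.

A payment to the root goes to an account with $\Phi_0(x_0)\le2\epsilon$ and $\gamma\ge\epsilon/2$. That account has $Y\le4+3T\le7T$, so the payment adds at least $1/2$ to the sum. At the end of an iteration each bracket is at most $2$, by Lemma 3.2. Thus at least $k/4$ accounts of positive weight have been paid.

Since $\rho^{2t}\le e^2$ and $14e^2<104$, such an account has $\epsilon/(104T)<\gamma\le2\alpha DT$. This range contains $O(T\Lambda)$ levels. Therefore

$$k\le O(T\Lambda)\sum_{n\notin\mathcal L}|P_n|.\tag{3.6}$$

*Counting points.* A useful rounding of $y$ at $m$, with gap $G=G_m(y)$, satisfies $\epsilon\le\Phi_m(y)<104TG$. Assign to it the least $g\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $g\ge104TG$. Then $g<208TG$, so only $O(\Lambda)$ values of $g$ occur. Moreover,

$$V_m(y)-W_m(y)\le g,\qquad V_m(y)-\underline V_m(y)\le g,\qquad\frac g{832T^2}\le\delta\le g.$$

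For each $g$, fix a cover of $\{V_m-W_m\le g\}$ by at most $M_m(W)$ simplices, as in Definition 2.1. Assign the rounding to a simplex within $g/\alpha$ of $y$. Lemma 2.3 applies to the roundings assigned to one simplex, with $d^2g$ in place of $g$ and $\kappa=832d^2T^2$. Hence

$$|P_m|=O_d\big(T^{2d}\Lambda^{2d+1}M_m(W)\big).$$

With (3.6), this gives $k=O_d(T^{2d+1}\Lambda^{2d+2}M(\epsilon))$. By Lemmas 3.1 and 3.2, the initialisation and these iterations make at most $M(\epsilon)+kT$ updates. □

Lemmas 2.1 and 3.1 now give the following comparison.

**Corollary 3.1.** *Suppose that some sequence of $K$ updates, chosen in any way, brings the lower bound within $\epsilon$ of the optimal value. If $d=1$, or if the value functions are $L^\natural$-convex, then the algorithm certifies a gap of $\epsilon$ within $O_d((T\Lambda)^{2d+2}K)$ updates. The same bound holds with an extra factor $(\mu_2/\mu_1)^{d/2}$ if the value functions satisfy Lemma 2.1(c). It holds for all problems with an extra factor $(1+\alpha D/\epsilon)^{(d-1)/2}$.*

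### 3.3. Discussion

Theorem 3.1 concerns the gap at the root, which is the quantity used in the stopping test of [6]. When this gap is at most $\epsilon$, the root control that gave the best value of $\bar\theta$ is $\epsilon$-optimal. We make no claim about the gaps at other vertices.

The factor $(T\Lambda)^{2d+2}$ does not involve the number of scenarios, their probabilities or the dimension of the controls. The constant $\alpha$ enters it only through a logarithm. The factor is nevertheless large, and we have not tested the algorithm numerically. Running another method alongside it retains that method's worst-case guarantee at twice the cost.

We count only updates. For each arc, step 3 also solves the $d$ problems (2.2), makes at most $2^d$ projections, and evaluates the gap at most $2^d+1$ times. These operations involve only the stored bounds and the state sets. At non-leaf vertices with polyhedral state sets, they are linear programmes.

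## 4. Test problems

### 4.1. Comparison with earlier rules

The first problem shows that a change of trial points is needed. Let $s\ge2$ and $\epsilon=4^{-s-1}$. The state lies in $[0,1]$, with $x_0=0$ and $\alpha=2$, and there are no controls. The non-leaf vertices are $0,\dots,3s-1$, $n'$ and $n''$. In each pair of arcs below, both have probability $1/2$.

- A vertex $j\le2s-2$ has arcs to $j+1$ and to $n'$, both setting the state to $0$.
- A vertex $j$ with $2s-1\le j\le3s-2$ has two arcs to $j+1$, with dynamics $x/2$ and $(x+1)/2$.
- The vertex $n'$ has two arcs to $n''$, setting the state to $0$ and to $\epsilon$.
- The vertices $3s-1$ and $n''$ lead to a leaf of value zero.

The only cost is $x^2$ at vertex $3s-1$, and cuts use exact derivatives. The rule of [6] follows the arc with the largest weighted gap, and then updates backwards along its path.

**Proposition 4.1.** *On this problem the algorithm of Section 3.2 reaches gap $\epsilon$ in $O(\log^9(1/\epsilon))$ updates. The rule of [6] needs more than $\epsilon^{-1/2}/4$ iterations. Sampling paths by their probabilities needs at least $1/(8\epsilon)$ iterations in expectation to bring the lower bound within $\epsilon$, even when started from zero cuts.*

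*Proof.* Vertex $2s-1$ is reached with probability $8\epsilon$. The state $Z$ at vertex $3s-1$ is then uniform on $\{i2^{-s}:0\le i<2^s\}$, so $V_0(0)=8\epsilon\,\mathbb EZ^2>\epsilon$. The tangent of $x^2$ at $\mathbb EZ$ induces one affine function at each non-leaf vertex, with root error $8\epsilon\operatorname{Var}Z<\epsilon$. Thus $K(\epsilon)=3s+2$. Since $T=3s$ and $\Lambda=O(s)$, Theorem 3.1 gives $O(s^9)$ updates.

Now consider the first $2^{s-1}$ iterations of [6]. At least half of the values of $Z$ have no tangent, so the gap at vertex $2s-1$ is at least $4^{-s}/2=2\epsilon$. The gap at $n'$ is infinite before its first visit, and equals $\epsilon$ after exactly one visit. The gap at a vertex $j\le2s-2$ is at least the average of the current gaps of its children.

So, while $n'$ has been visited at most once, the gaps at $0,\dots,2s-1$ all exceed $\epsilon$. The rule therefore does not choose $n'$ a second time, and the root gap stays above $\epsilon$.

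Under random sampling, the lower bound is at most $0$ until a path reaches vertex $2s-1$. This takes $1/(8\epsilon)$ iterations on average. □

### 4.2. The shape factor is necessary

The remaining problems have $T=2$. The root has no cost, and its equally likely arcs all enter vertex $1$. That vertex has cost $V_1$ and no control, and leads to a leaf of value zero. We first show that the last exponent in Corollary 3.1 is optimal.

**Proposition 4.2.** *For $d\ge2$ and $0<\epsilon\le1$ there is a problem with $\alpha=\sqrt d$, $D=2$ and $K(\epsilon)=2$ on which every sequence of updates reaching gap $\epsilon$ has length $\Omega_d(\epsilon^{-(d-1)/2})$.*

*Proof.* Take $V_1(x)=\max\{0,|x|-1\}$ on $[-1,1]^d$. Let the arcs lead to $J=\Omega_d(\epsilon^{-(d-1)/2})$ unit vectors at mutual Euclidean distance at least $12\sqrt\epsilon$. The optimal value is $0$, and two zero cuts attain it.

For one of these vectors $y$, put $\ell(x)=(\langle y,x\rangle-1)/2+2\epsilon$. Then $\bar V_1(y)\ge2\epsilon$ unless some trial point $x$ has $V_1(x)<\ell(x)$. That inequality forces $\langle y,x\rangle>1-4\epsilon$ and $|x|<1+4\epsilon$, and hence $|x-y|<6\sqrt\epsilon$. So each trial point serves at most one $y$. With fewer than $J/2$ updates, the upper bound at the root exceeds $\epsilon$. □

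One might hope to remove $\chi$ by comparing with the shortest sequence of updates that closes both bounds. This also fails.

**Proposition 4.3.** *For each $J\ge5$ there are an accuracy $\epsilon=\Theta(J^{-3})$ and $J$ problems with $d=3$, $\alpha=3$, $D=2$ and $\chi=O(J)$, each solved exactly by three suitable updates. Any deterministic rule that learns $V_1$ only through its updates needs at least $J$ updates to reach gap $\epsilon$ on one of them.*

*Proof.* Let $\xi_1,\dots,\xi_J$ be equally spaced on the unit circle, and put $c=\cos(2\pi/J)$. On $[-1,1]^3$ define $\ell_0=0$ and $\ell_j(y,r)=\langle\xi_j,y\rangle-cr$. The root chooses $u$ in the unit simplex of $\mathbb R^J$, and arc $j$ sets the state to $u_j(\xi_j,1)$.

In problem $0$ we take $V_1=\max_{0\le j\le J}\ell_j$. Problem $i\ge1$ omits $\ell_i$ from the maximum. An update returns the active piece of least index. Caps are polytopes in $\mathbb R^3$ with $O(J)$ facets, so $\chi=O(J)$.

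Problem $0$ has value $(1-c)/J$, and we let $\epsilon$ be half of this. Problem $i$ has value $0$, attained at $u_i=1$. Updates at the origin, at $(\xi_i,1)$ and then at the root close its gap.

Run the rule on problem $0$ for $J-1$ updates, and choose an index $i\ge1$ that was never returned. The run on problem $i$ is identical. Its bounds are valid for both problems, so its gap is at least $2\epsilon$. □

### 4.3. Optimality near every value function

Theorem 3.1 also bounds the work in terms of $\sum_nN_n(\mathcal X_n,\epsilon)$, with no shape factor. We finish by showing that this count is needed after a small perturbation of any given function on a box.

We use standard facts from [16, Chapter 4] and [17, Chapter 2]. Every convex body $E\subset\mathbb R^{d+1}$ has a $\nu$-self-concordant barrier $b$ with $1\le\nu=O(d)$. Write $\|\cdot\|_p$ for the norm given by its Hessian at an interior point $p$, and $\omega(r)=r-\ln(1+r)$. The unit $\|\cdot\|_p$-ball about $p$ lies in $E$. If $\|q-p\|_p<1$, then $\|\cdot\|_q\le\|\cdot\|_p/(1-\|q-p\|_p)$. For $q\in E$ and $0<s\le1$,

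$$b(q)\ge b(p)+\langle\nabla b(p),q-p\rangle+\omega(\|q-p\|_p),\tag{4.1}$$

$$\langle\nabla b(p),q-p\rangle\le\nu,\qquad b((1-s)q+sp)\le b(p)+\nu\ln(1/s).\tag{4.2}$$

**Proposition 4.4.** *There is a constant $c$, depending only on $d$, with the following property. Let $V$ be convex and $\alpha$-Lipschitz on a box $\mathcal X$ of diameter at most $D$, and let $0<\epsilon\le\alpha D$. Then some problem with $T=2$ has a convex $c\alpha$-Lipschitz value function $V_1$ on $\mathcal X$ and satisfies*

$$|V_1-V|\le c\,\epsilon\log_2(2\alpha D/\epsilon),\qquad K(\epsilon/c)\ge N(\mathcal X,\epsilon)/c,$$

*where $N$ is the covering number for $V$.*

*Proof.* Extend $V$ to a convex $\alpha$-Lipschitz function on $\mathbb R^d$. Let $\mathcal X^+$ be the closed $D$-neighbourhood of $\mathcal X$, and put

$$E=\{(x,\tau):x\in\mathcal X^+,\ V(x)\le\tau\le\max_{\mathcal X^+}V+\alpha D\}.$$

Normalise its barrier to have minimum $0$, attained at $p^*$. With $h=\epsilon/(2\nu)$, define

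$$V_1(x)=\min_\tau\{\tau+hb(x,\tau)\},$$

and let $p(x)=(x,\tau(x))$ attain the minimum. The function $V_1$ is convex and at least $V$.

Let $x$ be within $D/2$ of $\mathcal X$, and put $s=h/(8\alpha D)$. There is an $x'\in\mathcal X^+$ with $\|x'-x\|\le4sD$ such that $(1-s)(x',V(x'))+sp^*$ lies above $x$, at height at most $V(x)+h$. By (4.2), $V_1(x)\le V(x)+h+\nu h\ln(1/s)$. This gives the stated distance. It also shows that $V_1$ varies by $O_d(\alpha D)$ on this neighbourhood, so its subgradients on $\mathcal X$ have norm $O_d(\alpha)$.

Put $r=1/(3\sqrt d)$. Call $x,y\in\mathcal X$ *close* if

$$V_1(x)+V_1(y)-2V_1\big(\tfrac{x+y}2\big)\le2h\omega(r).$$

In that case the midpoint $\bar p$ of $p(x)$ and $p(y)$ satisfies $b(p(x))+b(p(y))-2b(\bar p)\le2\omega(r)$. By (4.1), $\|p(x)-\bar p\|_{\bar p}\le r$. Hence $\|p(y)-p(x)\|_{p(x)}\le2r/(1-r)\le1/\sqrt d$.

Let the ellipsoid $x+P$ be the projection to $\mathbb R^d$ of the unit ball about $p(x)$. Choose a parallelotope $Q$ with $P/\sqrt d\subseteq Q\subseteq P$. Every point close to $x$ lies in $(x+Q)\cap\mathcal X$.

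Since $\partial_\tau b(p(x))=-1/h$, applying (4.2) with $q=(x,V(x))$ gives $\tau(x)\le V(x)+\nu h$. So for $z\in P$,

$$V(x+z)+V(x-z)\le2\tau(x)\le2V(x)+\epsilon.$$

Thus $V$ is within $\epsilon$ of a supporting plane on $x+P$, and $(x+Q)\cap\mathcal X$ is a union of $O_d(1)$ simplices that are $\epsilon$-flat.

Take a maximal set $y_1,\dots,y_J$ of points of $\mathcal X$, no two of which are close. It is finite because $V_1$ is Lipschitz, and maximality gives $N(\mathcal X,\epsilon)=O_d(J)$. Let the arcs from the root lead to these points. An affine minorant of $V_1$ is within $h\omega(r)$ of $V_1$ at no more than one of them. Hence $K(h\omega(r)/2)\ge J/2$. □

Conversely, consider any problem of this two-stage form whose $V_1$ is $c\alpha$-Lipschitz and this near to $V$. The simplices counted by $N(\mathcal X,\epsilon)$ are $O_d(\epsilon\Lambda)$-flat for $V_1$. Using them in the last part of the proof of Theorem 3.1 multiplies $\kappa$ by $O_d(\Lambda)$. The algorithm therefore reaches gap $\epsilon/c$ within $O_d(\Lambda^{3d+2}N(\mathcal X,\epsilon))$ updates. For every such $V$, it attains the worst-case complexity of this neighbourhood up to logarithmic factors, without knowing $V$.

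## Appendix A. Technical conditions

We assume the following.

1. Each $\mathcal X_n\subset\mathbb R^d$ is non-empty, compact and convex, with diameter at most $D$.
2. Whenever the functions $W_m$ are convex and Lipschitz, the minimum in (3.1) is finite and attained for all $x\in\mathcal X_n$, and $\mathcal B_nW$ is convex.
3. A constant $\alpha>0$ is known such that each $V_n$ is convex and $\alpha$-Lipschitz on $\mathcal X_n$, and each update returns a subgradient with $\|\beta\|_1\le\alpha$.

These are the properties on which the argument of [6] rests. There they are obtained, through [11], from convex data and extended relatively complete recourse.

The existence of $\alpha$ under those hypotheses does not depend on how trial points are chosen after initialisation. On a neighbourhood of $\mathcal X_n$ in its affine hull, $\mathcal B_n\underline V$ stays between two fixed finite convex functions, namely its value after initialisation and $\mathcal B_nV$. Its subgradients on $\mathcal X_n$, taken parallel to that hull, are therefore uniformly bounded.

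## References

[1] S. Arya, G. D. da Fonseca and D. M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete & Computational Geometry*, 58:849–870, 2017.

[2] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6:1–13, 1986.

[3] F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *Advances in Neural Information Processing Systems*, 34, 2021.

[4] P. Barros and V. Guigues. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161, 2026.

[5] P. Barros, V. Guigues, J. Liang and R. Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203, 2026.

[6] R. Baucke, A. Downward and G. Zakeri. A deterministic algorithm for solving multistage stochastic programming problems. Preprint, 2017.

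[7] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

[8] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[9] A. Engel. The probabilistic abacus. *Educational Studies in Mathematics*, 6:1–22, 1975.

[10] M. Forcier and V. Leclère. Trajectory following dynamic programming algorithms without finite support assumptions. *Journal of Convex Analysis*, 30, 2023.

[11] P. Girardeau, V. Leclère and A. B. Philpott. On the convergence of decomposition methods for multistage stochastic convex programs. *Mathematics of Operations Research*, 40:130–145, 2015.

[12] G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 191:717–754, 2022.

[13] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

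[14] A. M. Macbeath. A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56:269–293, 1952.

[15] H. B. McMahan, M. Likhachev and G. J. Gordon. Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees. *International Conference on Machine Learning*, 2005.

[16] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[18] M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming*, 52:359–375, 1991.

[19] C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471, 2018.

[20] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196:935–985, 2022.

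[21] P. Zipkin. On the structure of lost-sales inventory models. *Operations Research*, 56:937–944, 2008.
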